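# From Single-Agent Regret to Self-Play Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for self-play are usually proved one model class at a time, by rebuilding a single-agent algorithm around upper and lower confidence bounds. We ask what follows from the single-agent regret bound alone. We use the regret of Bai and Jin (2020), the total duality gap of the policies deployed in $K$ episodes of a zero-sum Markov game of horizon $H$.

In turn-based games, any learner with regret $\rho(K)$ on single-agent tasks over the game's dynamics yields a self-play algorithm with regret $\tilde O(H^7)\,\rho(K)$. This holds for every rate $\rho$, with no structural assumption and no dependence on the number of states. With simultaneous moves, a rate $K^\gamma$ becomes $K^{1/(2-\gamma)}$, and we prove that this exponent is optimal for such reductions. In particular, $\sqrt K$ becomes $K^{2/3}$.

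Both reductions let the learner steer the two players together, and this is necessary. Any scheme that trains only against frozen opponents can suffer linear regret for $2^{\Omega(\sqrt H)}$ episodes, even in turn-based games and with arbitrary reward shaping.

## 1 Introduction

A practical self-play system is an outer loop around a single-agent reinforcement learning (RL) algorithm. The outer loop chooses opponents and rewards, and the inner algorithm handles exploration and generalization. The hope is that a good single-agent algorithm will then produce policies that no opponent can exploit.

Bai and Jin (2020) gave this goal a precise form. Their regret charges every deployed pair of policies its duality gap. For tabular games they proposed two algorithms. VI-ULCB rebuilds a single-agent algorithm around two-sided confidence bounds and has $\sqrt K$ regret. VI-Explore calls a single-agent algorithm as a subroutine, once per state, and has $K^{2/3}$ regret. They asked whether $\sqrt K$ regret can be attained efficiently, and whether their results survive function approximation.

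Later work answered these questions for particular model classes. We study the general question raised by the contrast between the two algorithms:

> If we only know that a single-agent learner has low regret on the dynamics of a game, what self-play regret can we obtain from it?

The two regrets measure different things. A single-agent learner is judged on the states that it visits. A self-play policy is judged on the states that its worst opponent can reach, and it is judged in every episode, including those spent exploring.

**Table 1.** Self-play regret obtainable from a single-agent learner, with overhead polynomial in $H$ and $\log(ABK)$.

| Setting | Learner controls | Learner regret $\sqrt K$ | Learner regret $K^\gamma$ |
|---|---|---|---|
| Turn-based (Theorem 1) | both players | $\tilde O(\sqrt K)$ | $\tilde O(K^\gamma)$ |
| General (Theorems 3 and 4) | both players | $\tilde\Theta(K^{2/3})$ | $\tilde\Theta(K^{1/(2-\gamma)})$ |
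| Both (Theorem 5) | one player at a time | $\Omega(K)$ | $\Omega(K)$ |

**Our contribution**

- In turn-based games, self-play regret is at most $\tilde O(H^7)$ times single-agent regret. The reduction poses $\tilde O(H^2)$ tasks and runs in polynomial time given the learner. It uses no confidence sets, features, model class or simulator.
- In general games, we determine the optimal exponent. For a $\sqrt K$ learner it is the exponent $2/3$ of VI-Explore.
- Training against frozen opponents gives no sublinear guarantee with such overhead. This covers fictitious self-play, double oracle and league training, with any rule for choosing opponents and rewards.

### 1.1 Related Work

**Markov games.** The tabular bounds were sharpened by Bai, Jin and Yu (2020) and by Liu et al. (2021). Zhang (2026) obtains the optimal duality gap in every round for matrix games. Xie et al. (2020) prove $\sqrt K$ regret for linear Markov games. Under general function approximation, Jin, Liu and Yu (2022) and Xiong et al. (2022) bound the exploitability of one player while the other acts as an exploiter. Each of these algorithms is built for its own structural assumption.

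**Reductions to one agent.** Bai and Jin (2020, Appendix E) derive a weaker form of self-play regret from no-regret learning against adversarial opponents. That problem turned out to be exponentially hard (Tian et al., 2021; Liu, Wang and Jin, 2022). Our learner faces only stationary environments.

The closest work is Foster et al. (2023), who bound a multi-agent decision-estimation coefficient by single-agent ones. Their guarantees need an explicit model class and depend on its estimation complexity. They compare complexity measures, whereas we convert a given algorithm.

**Best-response oracles.** Double oracle and its descendants (McMahan et al., 2003; Lanctot et al., 2017) train against frozen opponents. Hazan and Koren (2016) show that solving $N\times N$ games needs $\tilde\Omega(\sqrt N)$ oracle calls. Zhang and Sandholm (2024) prove exponential lower bounds for double oracle in stochastic games. Both results concern best responses for the original payoff. With perturbed payoffs, logarithmically many calls suffice in matrix games (Dziwoki and Horčík, 2025). Our lower bound allows every modification of the payoff.

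**Techniques.** Policies that seek out model errors are studied by Dann, Mansour and Mohri (2026). Our fitting procedure is a form of boosting, analyzed in the style of drifting games (Schapire, 2001). Its potential is related to the power regularizers of Audibert and Bubeck (2009). Letting estimation error scale with suboptimality across epochs follows Simchi-Levi and Xu (2022); see Hu, Qian and Simchi-Levi (2026) for MDPs. We also use trigger strategies (Friedman, 1971). The game in Theorem 5 combines bisection in refereed games (Savitch, 1970; Feige and Kilian, 1997) with the long secrets of bounded-retrieval cryptography (Dziembowski, 2006).

## 2 Preliminaries

We consider an episodic zero-sum Markov game with horizon $H$, a fixed initial state $s_1$, and unknown transitions $\mathbb P_h$ and rewards $r_h\in[0,1]$. The max-player has at most $A$ actions per step and the min-player at most $B$. We write $c=(a,b)$ for a joint action. The state space is finite, and its size plays no role. The number of episodes $K\ge2$ is given.

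**Policy and value function.** Policies may depend on the history. We therefore unfold the game, so that $s_h$ records the whole history. Bai and Jin deploy Markov policies of the original game; on game trees the two conventions agree. A *joint policy* $\pi$ chooses the joint actions. We write $V^{\mu,\nu}$ for the expected return of a pair of policies, and $V_h^\star,Q_h^\star$ for the minimax value functions.

**Best response and regret.** If $(\mu^k,\nu^k)$ is deployed in episode $k$, then
$$
\mathrm{Gap}(\mu,\nu)=\max_{\mu'}V^{\mu',\nu}-\min_{\nu'}V^{\mu,\nu'},\qquad
\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{Gap}(\mu^k,\nu^k).
$$
When the pair is drawn at random, we charge the gap of the realized pair. The best response thus knows the outcome of the draw.

### 2.1 Turn-based games

A game is *turn-based* if at each step only one player has a choice. We speak of max steps and min steps. Given functions $Q_h$, let $V_h(s)$ be $\max_cQ_h(s,c)$ at max steps and $\min_cQ_h(s,c)$ at min steps. The *cost* of a move and of a joint policy are
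$$
\Delta_h(s,c)=|V_h(s)-Q_h(s,c)|,\qquad C(\pi)=\mathbb E_\pi\sum_{h=1}^H\Delta_h(s_h,c_h).
$$
The greedy policy of $Q$ has cost zero. For $Q=Q^\star$ we write $\Delta^\star$ and $C^\star$.

### 2.2 Single-agent learners

**Definition (Task).** A *task* is a set of *controllers*. A controller $\pi$ specifies a joint policy, also written $\pi$, and a known score $R_\pi$ that maps trajectories to $[-1,1]$. Its value is $J(\pi)=\mathbb E_\pi R_\pi$, and $J^\star=\sup_\pi J(\pi)$.

Ordinary RL is the case in which all controllers have the same score. Letting the score depend on the controller covers regularized objectives and auxiliary predictions. The only unknowns in a task are those of the original game.

**Definition (Learner).** Let $\rho\ge1$ be nondecreasing. Given a task and $n\le K$, a *learner* selects controllers $\pi_1,\dots,\pi_n$ in turn and observes one trajectory of each. It has *regret $\rho$* on a game if, for every task and every $n\le K$,
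$$
\mathbb E\sum_{i=1}^n\big(J^\star-J(\pi_i)\big)\le\rho(n).
$$

Optimistic model-based algorithms are typical examples. If the true model is in the confidence set, the regret of an episode is at most twice the total variation distance between the optimistic and the true trajectory laws. The sum of these distances is bounded without reference to the score, as in the tabular analysis of Jaksch et al. (2010).

**Definition (Black-box algorithm).** In each episode, a *black-box algorithm* either starts the learner on a new task or continues an earlier run. It sees the full description of the selected controller and must *execute* it. This means deploying a random pair $(\mu^k,\nu^k)$ that, averaged over the draw, acts like the controller's joint policy. A task with one controller lets the algorithm play whatever it wants.

## 3 Main Results

In Section 3.1 and Appendix A we divide rewards by $H$, so that values lie in $[0,1]$. The theorems are stated in the original scale, with $\iota=\log(2ABK)$.

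### 3.1 Algorithm description

Value iteration produces a good pair of policies if its Bellman errors are small under every joint policy. This suggests a first attempt.

> **Proposal.** Ask the learner for a policy that finds large Bellman errors, correct those errors, and repeat.

The proposal has two defects. In a deterministic tree, each answer may expose a single leaf, so the number of rounds can be as large as the tree. Also, the policies used to search for errors can be highly exploitable. We make three changes.

**Bets that reward diversity.** The learner steers the game to step $h$ and may pay a fee to bet on the sign of the Bellman error there. The payout is slightly larger on paths that it follows with small probability. A near-optimal controller must then spread its bets over essentially all the errors that matter.

**A rising price for bad moves.** The learner also pays for the cost of its moves, as estimated in the previous epoch. We therefore tolerate errors proportional to the cost of reaching them. The price rises a little in every round, so that controllers of high cost have a high regret in the task.

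**Trigger execution.** To execute a joint policy, we draw its randomness in advance, using one uniform variable per step. This gives a deterministic joint policy, the *plan*. Each player follows the plan as long as all earlier moves agree with it, and otherwise plays greedily for the previous estimate. In self-play the plan is followed throughout. An opponent cannot reach the learner's choices off the plan.

The parameters are
$$
D=\max\{2,AB\},\quad \kappa=\lceil\log_2(D^HK)\rceil,\quad \alpha=\frac1{8\kappa},\quad L=\lceil8\kappa\ln K\rceil,\quad\lambda=\frac1{8H^2}.
$$
Note that $L=O(H\iota^2)$. The fees are $\theta_t=(1-\alpha)^t$ and the prices are $\lambda_t=\lambda t/L$.

Fix a step $h$ and a function $V_{h+1}$. Write $\tau=(s_h,c_h)$ and $y=r_h+V_{h+1}(s_{h+1})$. Fix also costs $\Delta$ and a *reference policy* of cost zero. A controller of the *betting task* consists of

- a joint policy $\pi$ that follows the reference policy after step $h$;
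- a stake $v(\tau)\in[0,1]$ and a sign $\sigma(\tau)\in\{\pm1\}$ for each $\tau$.

Let $\pi(\tau)$ be the product of the action probabilities of $\pi$ along $\tau$, and let $x(\tau)=\pi(\tau)v(\tau)$. In round $t$, with current estimate $f_t$, the score is
$$
R=\frac14\Big[v(\tau)\Big(\min\{2,x(\tau)^{-1/\kappa}\}\,\sigma(\tau)\big(y-f_t(\tau)\big)-\theta_t\Big)-\lambda_{t+1}\sum_{i\le h}\Delta_i(s_i,c_i)\Big].\tag{1}
$$
It lies in $[-1,1]$. This task is an MDP in which the agent chooses distributions over moves and keeps track of the probability of its path. Our upper bounds use the learner only on these tasks.

**Algorithm 1: $\mathrm{Fit}(h,V_{h+1},\Delta,n)$**

1. Set $f_0\equiv1/2$.
2. For $t=0,\dots,L-1$:
   - Run the learner for $n$ episodes on the betting task with score (1).
   - Pick one of its $n$ controllers uniformly at random, and let $\sigma_t$ be its signs.
   - Set $f_{t+1}=f_t+\alpha\theta_t\sigma_t$, clipped to $[0,1]$.
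3. Return $\min\{f_L,(H-h+1)/H\}$.

**Algorithm 2: Value Iteration with Betting (VI-Bet)**

1. Set $Q^{0}\equiv0$.
2. For epochs $m=0,1,\dots$, stopping once $K$ episodes have been played:
   - Let $\Delta^m$ be the costs of $Q^m$. Use the greedy policy of $Q^m$ as the reference policy and in trigger execution.
   - Set $V^{m+1}_{H+1}=0$.
   - For $h=H,\dots,1$, set $Q_h^{m+1}=\mathrm{Fit}(h,V_{h+1}^{m+1},\Delta^m,2^m)$ and define $V_h^{m+1}$ as in Section 2.1.

### 3.2 Guarantees for Turn-based Markov Games

**Theorem 1 (Regret bound for VI-Bet).** For every turn-based game and every learner with regret $\rho$ on it, Algorithm 2 satisfies
$$
\mathbb E\,\mathrm{Regret}(K)\le O(H^7\iota^7)\,\rho(K).
$$
It poses $O(H^2\iota^3)$ tasks and does not need to know $\rho$.

The proof is in Appendix A.3. We have not optimized the powers of $H$ and $\iota$.

**Runtime.** No function is tabulated. Evaluating $Q_h^m$ at one point takes $L$ evaluations of stored controllers. Apart from the learner, each episode therefore takes $\mathrm{poly}(H,A,B,\log K)$ arithmetic operations and controller evaluations.

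**Translation to minimax regret.** Take as the learner a near-minimax algorithm for each task. This gives a statement that involves no oracle.

**Corollary 2.** Let $\mathcal G$ be any class of turn-based games with common state and action sets. Let $\rho_{\mathcal G}$ be the supremum, over tasks and $n\le K$, of the minimax single-agent regret over $\mathcal G$. Then the minimax self-play regret over $\mathcal G$ is $O(H^7\iota^7)(1+\rho_{\mathcal G})$.

Neither the cardinality nor any covering number of $\mathcal G$ enters the overhead.

### 3.3 Guarantees for General Markov Games

With simultaneous moves, a deterministic plan can be exploited before any deviation is observed. We therefore explore first, with a single backward pass of Fit using $\Delta\equiv0$ and a budget $n$. Here $V_h(s)$ is the value of the matrix game $Q_h(s,\cdot,\cdot)$, and each player executes her coordinate of the plan. In the remaining episodes we play the equilibria of these matrix games.

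**Theorem 3 (Regret bound for general games).** For every game, every learner with regret $\rho$ on it, and every $n\le K$, this algorithm satisfies
$$
\mathbb E\,\mathrm{Regret}(K)\le O(H^3\iota^2)\Big(n+\frac{K\rho(n)}n\Big).
$$
If $\rho(n)=O(n^\gamma)$ with $\gamma\in[0,1)$, the choice $n=\lceil K^{1/(2-\gamma)}\rceil$ gives regret $\tilde O(H^3K^{1/(2-\gamma)})$.

## 4 Limits of Black-Box Self-Play

We now show that Theorem 1 needs both turn-taking and joint control. The games below are trees, so the bounds also apply to Markov policies. The algorithm may use unlimited computation. Proofs are in Appendix B.

**Theorem 4 (Simultaneous moves).** Fix $\gamma\in[0,1)$. For all large $K$ and every black-box algorithm, there are a game with $A=B=2$ and $H=O(\log K)$, and a learner with regret $\rho(n)=2n^\gamma$ on it, such that
$$
\mathbb E\,\mathrm{Regret}(K)\ge K^{1/(2-\gamma)}/20.
$$

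Since $H=O(\log K)$, no prefactor polynomial in $H,A,B$ can improve the exponent of Theorem 3. The obstacle is that an opponent can steer to states that nearly optimal play almost never visits.

Call a task *frozen* if all its controllers draw the policy of one fixed player from the same distribution over deterministic policies. The other player's policy may depend on this draw, and the scores are arbitrary. This includes training against any randomized opponent or population, with any shaped reward. It also includes every task with a single controller.

**Theorem 5 (Frozen opponents).** For every $K$ and every black-box algorithm that uses only frozen tasks, there are a turn-based game with $A=B=2$ and $H=O(\log^2K)$, and a learner with regret $\rho\equiv1$ on it, such that
$$
\mathbb E\,\mathrm{Regret}(K)\ge K/3.
$$

With the same game and the same learner, VI-Bet has regret $\mathrm{polylog}(K)$.

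**Scope of the lower bounds.** As usual in oracle separations, the learner is chosen together with the game. The theorems limit what can be deduced from a regret guarantee. They do not apply to algorithms that use further information, such as confidence bounds or a small model class.

## 5 Conclusion

In turn-based games, single-agent regret transfers to self-play regret at every rate and on every state space. With simultaneous moves, the best such transfer turns the exponent $\gamma$ into $1/(2-\gamma)$. In both cases the players must explore together.

Our bounds hold in expectation, and VI-Bet deploys history-dependent policies. We do not know whether Theorem 1 holds with Markov policies of the original game. It would also be useful to find the weakest additional output of a learner that restores $\sqrt K$ regret under simultaneous moves.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
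- Y. Bai and C. Jin. Provable self-play algorithms for competitive reinforcement learning. ICML, 2020.
- Y. Bai, C. Jin and T. Yu. Near-optimal reinforcement learning with self-play. NeurIPS, 2020.
- C. Dann, Y. Mansour and M. Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.
- S. Dziembowski. Intrusion-resilience via the bounded-storage model. TCC, 2006.
- A. Dziwoki and R. Horčík. Perturbing best responses in zero-sum games. arXiv:2511.12523, 2025.
- U. Feige and J. Kilian. Making games short. STOC, 1997.
- D. J. Foster, D. P. Foster, N. Golowich and A. Rakhlin. On the complexity of multi-agent decision making: From learning in games to partial monitoring. COLT, 2023.
- J. Friedman. A non-cooperative equilibrium for supergames. Review of Economic Studies, 1971.
- E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
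- H. Hu, J. Qian and D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- C. Jin, Q. Liu and T. Yu. The power of exploiter: Provable multi-agent RL in large state spaces. ICML, 2022.
- M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. NeurIPS, 2017.
- Q. Liu, Y. Wang and C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. ICML, 2022.
- Q. Liu, T. Yu, Y. Bai and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML, 2021.
- H. B. McMahan, G. Gordon and A. Blum. Planning in the presence of cost functions controlled by an adversary. ICML, 2003.
- W. Savitch. Relationships between nondeterministic and deterministic tape complexities. JCSS, 1970.
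- R. Schapire. Drifting games. Machine Learning, 2001.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Mathematics of Operations Research, 2022.
- Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. ICML, 2021.
- Q. Xie, Y. Chen, Z. Wang and Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT, 2020.
- W. Xiong, H. Zhong, C. Shi, C. Shen and T. Zhang. A self-play posterior sampling algorithm for zero-sum Markov games. ICML, 2022.
- B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

## A Proofs for Section 3

Throughout this appendix, $p=1-1/\kappa\in(0,1)$.

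### A.1 Stability of the potential

The first lemma says that if deleting some payouts barely lowers the optimum, then slightly increasing them barely raises it.

**Lemma 6 (Stability).** Let $\mathcal T$ be a finite set. Let $\mathcal K\subset\mathbb R_+^{\mathcal T}\times\mathbb R$ be convex and compact, and suppose that it contains a point $(x,\ell)$ with $x>0$. For $g\in\mathbb R_+^{\mathcal T}$ define
$$
\Lambda(g)=\max_{(x,\ell)\in\mathcal K}\ \sum_\tau g(\tau)x(\tau)^p-\ell .
$$
Then for every $W\subseteq\mathcal T$,
$$
\Lambda(g+g\mathbf 1_W/\kappa)-\Lambda(g)\le2\big(\Lambda(g)-\Lambda(g-g\mathbf 1_W)\big).
$$

*Proof.* Discard the coordinates where $g=0$, and let $(\bar x,\bar\ell)$ attain $\Lambda(g)$. We have $\bar x>0$. Otherwise, a step of size $\epsilon$ towards a point with $x>0$ would gain $\Omega(\epsilon^p)$ and lose $O(\epsilon)$. First-order optimality then gives, for all $(x,\ell)\in\mathcal K$,
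$$
\sum_\tau p\,g\,\bar x^{\,p-1}x-\ell\le\sum_\tau p\,g\,\bar x^{\,p}-\bar\ell .
$$
For any multipliers $\omega(\tau)\ge0$, the weighted AM–GM inequality gives
$$
\omega x^p=(\bar x^{\,p-1}x)^p(\omega^\kappa\bar x^{\,p})^{1/\kappa}\le p\,\bar x^{\,p-1}x+\omega^\kappa\bar x^{\,p}/\kappa .
$$
Combining the two displays,
$$
\Lambda(\omega g)\le\Lambda(g)+\frac1\kappa\sum_\tau(\omega^\kappa-1)\,g\,\bar x^{\,p}.
$$
Let $Z=\kappa^{-1}\sum_{\tau\in W}g\,\bar x^{\,p}$. The choice $\omega=1-\mathbf 1_W$ gives $Z\le\Lambda(g)-\Lambda(g-g\mathbf 1_W)$. The choice $\omega=1+\mathbf 1_W/\kappa$ gives $\Lambda(g+g\mathbf 1_W/\kappa)-\Lambda(g)\le(e-1)Z$. ∎

### A.2 Guarantee for Fit

**Lemma 7.** Consider any game, any costs $\Delta_i\in[0,1]$ with a reference policy of cost zero, and any $V_{h+1}$ with values in $[0,(H-h)/H]$. Let $n\le K$, let $Q_h=\mathrm{Fit}(h,V_{h+1},\Delta,n)$, and let $e_h=r_h+\mathbb P_hV_{h+1}-Q_h$.

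(a) There is a random variable $\varepsilon_h$ with $\mathbb E\varepsilon_h\le21L\rho(n)/n$ such that every joint policy $\pi$ satisfies
$$
\mathbb E_\pi|e_h(s_h,c_h)|\le\varepsilon_h+\lambda C(\pi).
$$

(b) The sum of $C(\pi)$ over the $Ln$ controllers played has expectation at most $20L^3\rho(n)/\lambda$.

*Proof.* Let $P(\tau)$ be the product of the transition probabilities along $\tau$. Then $\pi$ reaches $\tau$ with probability $P(\tau)\pi(\tau)$. Taking $\pi$ uniform shows that $\sum_\tau P(\tau)\le D^H$. Put
$$
\zeta=D^H2^{-\kappa}\le1/K\le\rho(n)/n .
$$
We use the elementary bound
$$
x^pu-\theta x\le2^{-\kappa}\qquad\text{for }x\ge0,\ \ 0<\theta\le1,\ \ u\le\theta/2.\tag{2}
$$
Indeed, the left side is positive only if $x<2^{-\kappa}$, and then $x^pu\le2^{1-\kappa}/2$.

Let $u_t=r_h+\mathbb P_hV_{h+1}-f_t\in[-1,1]$. For a controller in round $t$, define
$$
\tilde J(\pi)=\sum_\tau P(\tau)\big[x^p\sigma u_t-\theta_tx\big]-\lambda_{t+1}C(\pi).
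$$
By (1), $4J(\pi)$ is the same expression with $\min\{2x,x^p\}$ in place of $x^p$. Inequality (2) gives $x^p-2x\le2^{1-\kappa}$, so $|4J-\tilde J|\le2\zeta$. Our potential is
$$
\Phi_t=\max_{\text{controllers}}\ \sum_\tau P(\tau)\big[x^p|u_t|-\theta_tx\big]-\lambda_tC(\pi).
$$
Since $|u_0|\le1/2$ and $\theta_0=1$, inequality (2) gives $\Phi_0\le\zeta$.

*One round.* Let $\hat\pi$ be the controller picked in round $t$, and let $\xi_t=J^\star-J(\hat\pi)$. The learner's guarantee gives $\mathbb E\xi_t\le\rho(n)/n$. Define the sets of large errors and of wrong signs,
$$
U=\{\tau:|u_t|\ge\theta_t/4\},\qquad W=\{\tau\in U:\sigma_tu_t<0\}.
$$
We apply Lemma 6 with $g=P|u_t|\mathbf 1_U$. The set $\mathcal K$ consists of the pairs $(x,\ell)$ given by controllers, where
$$
\ell=\theta_t\sum_{\tau\in U}P(\tau)x(\tau)+\lambda_{t+1}C(\pi).
$$
To see that $\mathcal K$ is convex and compact, view the stake as the probability of one more decision. The products of decision probabilities along histories range over a polytope, and $x$ and $C(\pi)$ are linear in them. The uniform policy with stake one has $x>0$.

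We make three comparisons.

First, take a maximizer for $\Lambda(g)$, remove its stakes outside $U$, and give it the correct signs. This shows that $\Lambda(g)\le\max\tilde J$. Since $\lambda_{t+1}\ge\lambda_t$,
$$
\Lambda(g)\le\Phi_t\qquad\text{and}\qquad\Lambda(g)\le4J^\star+2\zeta .
$$

Second, the payouts of $\hat\pi$ on $W$ are nonpositive. By (2), the terms of $\tilde J(\hat\pi)$ outside $U$ sum to at most $\zeta$. Hence
$$
4J(\hat\pi)\le\Lambda(g-g\mathbf 1_W)+3\zeta .
$$

Third, consider the update, noting that clipping can only decrease $|u_{t+1}|$.

- Outside $U$, we have $|u_{t+1}|\le(1/4+\alpha)\theta_t\le\theta_{t+1}/2$, so (2) applies.
- On $U\setminus W$, we have $|u_{t+1}|\le|u_t|-\alpha\theta_t$.
- On $W$, we have $|u_{t+1}|\le|u_t|+\alpha\theta_t\le(1+1/\kappa)|u_t|-\alpha\theta_t$, because $2\alpha\theta_t\le|u_t|/\kappa$.

Since $x^p\ge x$ on $[0,1]$, we also have $\alpha\theta_tx^p+\theta_{t+1}x\ge\theta_tx$. Therefore
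$$
\Phi_{t+1}\le\Lambda(g+g\mathbf 1_W/\kappa)+\zeta .
$$

Lemma 6 and the three comparisons give
$$
\Phi_{t+1}\le\Phi_t+2(4\xi_t+5\zeta)+\zeta,\qquad\text{so}\qquad\mathbb E\Phi_t\le(19t+1)\rho(n)/n.\tag{3}
$$

*Part (a).* Consider the controller that follows $\pi$ through step $h$ and always stakes one. Its cost is at most $C(\pi)$. Using $x^p\ge x$,
$$
\mathbb E_\pi|u_L|\le\Phi_L+\theta_L+\lambda C(\pi).
$$
The final truncation in Fit gives $|e_h|\le|u_L|$. Take $\varepsilon_h=\Phi_L+\theta_L$, and use (3) and $\theta_L\le1/K$.

*Part (b).* Every controller in round $t$ satisfies $4J(\pi)\le\Phi_t-(\lambda/L)C(\pi)+2\zeta$. The reference policy with no stake shows that $J^\star\ge0$. Thus
$$
(\lambda/L)\,C(\pi)\le\Phi_t+2\zeta+4\big(J^\star-J(\pi)\big).
$$
Summed over the $n$ episodes of round $t\le L-1$, the right side has expectation at most $(19t+7)\rho(n)\le20L\rho(n)$. Summing over the $L$ rounds proves the claim. ∎

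### A.3 Proof of Theorem 1

For an estimate $Q$ with values $V$, costs $\Delta$ and Bellman errors $e_h=r_h+\mathbb P_hV_{h+1}-Q_h$, define
$$
\beta(Q)=\max_\pi\Big[\mathbb E_\pi\sum_h|e_h|-\frac{C^\star(\pi)}{4H}\Big].
$$
This is nonnegative, because the greedy policy of $Q^\star$ has $C^\star=0$.

**Lemma 8 (Estimated and true costs).** For every joint policy $\pi$,
$$
|C(\pi)-C^\star(\pi)|\le C^\star(\pi)/2+2H\beta(Q).
$$

*Proof.* Let $X_{H+1}=0$ and
$$
X_h(s)=\max_c\big[|e_h|-\Delta_h^\star+\mathbb P_hX_{h+1}\big](s,c).
$$
We show that $|V_h-V_h^\star|\le X_h$ by backward induction. The claim at step $h+1$ gives $|Q_h-Q_h^\star|\le|e_h|+\mathbb P_hX_{h+1}$. At a max step, let $c$ and $c^\star$ be greedy for $Q_h$ and $Q_h^\star$. Then
$$
V_h(s)-V_h^\star(s)=[Q_h-Q_h^\star-\Delta_h^\star](s,c)\le X_h(s).
$$
Since $\Delta_h^\star(s,c^\star)=0$, we also have
$$
V_h^\star(s)-V_h(s)\le[Q_h^\star-Q_h](s,c^\star)\le X_h(s).
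$$
Min steps are symmetric.

Now follow $\pi$ before step $h$ and the maximizers in the definition of $X$ from step $h$ on. Applying the definition of $\beta(Q)$ to this policy, and using $1/(4H)\le1$, we get
$$
\mathbb E_\pi\Big[\sum_{i<h}|e_i|+X_h(s_h)\Big]\le\beta(Q)+\frac{C^\star(\pi)}{4H}.
$$
Used at $h$ and at $h+1$, this bounds both $\mathbb E_\pi|V_h-V_h^\star|$ and $\mathbb E_\pi|Q_h-Q_h^\star|$ by the right side. Finally, $|\Delta_h-\Delta_h^\star|\le|V_h-V_h^\star|+|Q_h-Q_h^\star|$. Sum over $h$. ∎

**Lemma 9 (Trigger execution).** Let $(\mu,\nu)$ be the trigger pair for a plan $\pi$ and an estimate $Q$. Then
$$
\mathrm{Gap}(\mu,\nu)\le2C(\pi)+4\beta(Q).
$$

*Proof.* Split $C=C_{\max}+C_{\min}$ according to who moves. For any pair $\pi'=(\mu',\nu')$, telescoping gives
$$
V^{\mu',\nu'}-V_1(s_1)=\mathbb E_{\pi'}\sum_h\big[e_h+Q_h-V_h\big].\tag{4}
$$
In a turn-based game the right side equals $\mathbb E_{\pi'}\sum_he_h-C_{\max}(\pi')+C_{\min}(\pi')$. Lemma 8 gives $C^\star\le2C+4H\beta(Q)$, and hence
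$$
\mathbb E_{\pi'}\sum_h|e_h|\le\beta(Q)+\frac{C^\star(\pi')}{4H}\le2\beta(Q)+C(\pi').
$$
It follows that every $\nu'$ satisfies
$$
V_1(s_1)-V^{\mu,\nu'}\le2\beta(Q)+2C_{\max}(\mu,\nu').
$$
The policy $\mu$ incurs a cost only at histories that agree with the plan. The plan is deterministic, so each such history is at least as likely under $\pi$ as under $(\mu,\nu')$. Therefore $C_{\max}(\mu,\nu')\le C_{\max}(\pi)$.

Symmetrically, $V^{\mu',\nu}-V_1(s_1)\le2\beta(Q)+2C_{\min}(\pi)$ for every $\mu'$. Add the two bounds. ∎

*Proof of Theorem 1.* An epoch $m$ starts only if $2^m\le K$. So there are at most $1+\log_2K$ epochs, each with $HL$ tasks. Gaps are nonnegative, so we may analyze each of these epochs as if it were completed. Write $\rho=\rho(K)$ and $\beta_m=\beta(Q^m)$, and let $C^m$ be the cost associated with $Q^m$.

By Lemma 7(a) and Lemma 8, the Bellman errors of $Q^{m+1}$ satisfy, for every $\pi$,
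$$
\mathbb E_\pi\sum_h|e_h|\le\sum_h\varepsilon_h+H\lambda\,C^m(\pi)\le\sum_h\varepsilon_h+\frac{3C^\star(\pi)}{16H}+\frac{\beta_m}4 .
$$
Consequently,
$$
\mathbb E\beta_{m+1}\le21HL\rho\,2^{-m}+\mathbb E\beta_m/4 .
$$
Since $\beta_0\le1$, induction gives $\mathbb E\beta_m\le84HL\rho\,2^{-m}$.

Epoch $m$ has $HL2^m$ episodes. The expected cost of a random plan equals the cost of its controller. By Lemma 9 and Lemma 7(b), the expected regret of the epoch is therefore at most
$$
2H\cdot\frac{20L^3\rho}\lambda+4HL2^m\,\mathbb E\beta_m\le320H^3L^3\rho+336H^2L^2\rho .
$$
Sum over the epochs and multiply by $H$ to restore the scale. The total is $O(H^4L^3\rho\log K)=O(H^7\iota^7)\rho$. ∎

### A.4 Proof of Theorem 3

Here $C\equiv0$, so Lemma 7(a) gives $\mathbb E_\pi|e_h|\le\varepsilon_h$ for every $\pi$. Let $(\mu,\nu)$ be the pair of matrix-game equilibria. Identity (4) holds in every game. The conditional mean of $Q_h-V_h$ given $s_h$ is nonpositive when the min-player uses $\nu$, and nonnegative when the max-player uses $\mu$. Thus
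$$
\mathbb E\,\mathrm{Gap}(\mu,\nu)\le2\sum_h\mathbb E\varepsilon_h\le42HL\rho(n)/n .
$$
Each of the at most $HLn$ exploration episodes has gap at most $1$. In the original scale, the expected regret is at most $H^2Ln+42H^2LK\rho(n)/n$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4

Let
$$
m=\lceil3\log_2K\rceil,\qquad H=m+1,\qquad\Gamma=K^{1/(2-\gamma)},\qquad\delta=\Gamma^{\gamma-1}/4 .
$$
Then $K\delta=\Gamma/4$.

**The games.** The players play $m$ rounds of matching pennies, with reward $\mathbf 1\{a_h=b_h\}$. The state is the history. In the game $G_\varnothing$, the last step pays nothing. The game $G_z$, for $z\in\{0,1\}^m$, differs in one respect: if $a_{1:m}=z$, then with probability $\delta$ the last state is a prize state that pays $1$.

**Two facts.** Every pair $(\mu,\nu)$ satisfies
$$
\Pr\nolimits_{\mu,\nu}(a_{1:m}=z)\le2^{-m}+2\,\mathrm{Gap}_\varnothing(\mu,\nu)\quad\text{for all }z,\tag{5}
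$$
$$
2^{-m}\sum_z\mathrm{Gap}_z(\mu,\nu)\ge\delta/2.\tag{6}
$$

For (5), let $q_h=\Pr_{\mu,\nu}(a_{1:h}=z_{1:h})$. Let $\mu'$ follow $\mu$ before step $h$ and play uniformly from then on. Define $\nu'$ from $\nu$ in the same way, except that at step $h$ it plays $1-z_h$ if $a_{1:h-1}=z_{1:h-1}$. The pairs $(\mu',\nu)$ and $(\mu,\nu')$ have the same expected reward at every step other than $h$. Therefore
$$
\mathrm{Gap}_\varnothing(\mu,\nu)\ge V_\varnothing^{\mu',\nu}-V_\varnothing^{\mu,\nu'}=q_h-q_{h-1}/2 .
$$
Iterating from $q_0=1$ proves (5).

For (6), let the max-player deviate to the sequence $z$ and the min-player to the uniform policy. This gives
$$
\mathrm{Gap}_z(\mu,\nu)\ge V_\varnothing^{z,\nu}+\delta-m/2-\delta\Pr\nolimits_{\mu,\mathrm{unif}}(a_{1:m}=z).
$$
The average of the right side over $z$ is $\delta(1-2^{-m})\ge\delta/2$.

**The learner.** For a controller $\pi$, let $q(\pi)=\max_z\Pr_\pi(a_{1:m}=z)$. This quantity is the same in all the games, and $|J_z(\pi)-J_\varnothing(\pi)|\le2\delta q(\pi)$.

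For each task, fix a controller $\pi^\circ$ that maximizes $J_\varnothing+2\delta q$ to within $1/K$. In each of the games, $\pi^\circ$ is suboptimal by at most $4\delta q(\pi^\circ)+1/K$. In the $i$-th episode of a run, the learner plays $\pi^\circ$ if $i\,q(\pi^\circ)\le\Gamma$. Otherwise it *switches* to a controller that is $1/K$-optimal in the true game. Its regret after $n\le K$ episodes is at most
$$
4\delta\min\{n,\Gamma\}+1\le4\delta\,n^\gamma\Gamma^{1-\gamma}+1\le2n^\gamma .
$$

**The regret.** Run the algorithm on $G_\varnothing$. Let $\mathcal E$ be the event that the learner never switches.

Suppose that $\Pr(\mathcal E)\le1/2$. Outside $\mathcal E$, the values $q(\pi)$ of the controllers played sum to at least $\Gamma-1$. By (5), every execution of $\pi$ has expected gap at least $(q(\pi)-2^{-m})/2$. The expected regret on $G_\varnothing$ is thus at least $(\Gamma-1)/4-K2^{-m}$.

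Suppose instead that $\Pr(\mathcal E)>1/2$. Couple the interactions with all the games by using the same randomness. On $\mathcal E$, the interaction with $G_z$ is identical to that with $G_\varnothing$, unless $z$ is one of the at most $K$ sequences that the max-player produces. Every gap is at most $H$. By (6), the expected regret averaged over $z$ is at least
$$
\frac12\cdot\frac{K\delta}2-K2^{-m}\cdot KH\ge\frac\Gamma{16}-\frac HK .
$$

In both cases, for large $K$, some game has expected regret at least $\Gamma/20$. ∎

### B.2 Proof of Theorem 5

Let
$$
d=\max\{5,\lceil\log_2(4K)\rceil\},\qquad N=2^d,\qquad m=10d,\qquad H=4md+2 .
$$
Then $(2/3)^m\le N^{-5}$. Choose $M$ so large that $(2M)^{H+1}e^{-M/18}\le N^{-5}$. Draw independent uniform tables $w_1,\dots,w_{N-1}\in\{0,1\}^M$, and let $w_N\equiv1$.

**The game.** A *dispute* $(i,l,j,\beta)$ is the assertion $w_{i+2^l}(j)=\beta$, made by the max-player and denied by the min-player. After one idle step, the game starts from the true assertion $(0,d,1,1)$.

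In a dispute with $l\ge1$, put $i'=i+2^{l-1}$. The players hold a *series* of up to $2m$ tests on table $i'$. In each test, nature draws $j'\in[M]$ uniformly, the speaker announces a bit $\beta'$ as the value of $w_{i'}(j')$, and the other player accepts or objects. Speakers alternate throughout the game, starting with the max-player.

- An objection ends the series. The new dispute is $(i,l-1,j',\beta')$ if the max-player spoke, and $(i,l-1,j',1-\beta')$ if the min-player spoke.
- If all $2m$ announcements are accepted, the new dispute is $(i',l-1,j,\beta)$.

Say that a play *unlocks* table $i$ if it completes a series on that table with $2m$ true announcements. Once the dispute is $(i,0,j,\beta)$, the game idles until step $H$. It then pays $1$ if $w_{i+1}(j)=\beta$ and, in addition, either $i=0$ or table $i$ was unlocked. All other rewards are zero.

The state is the history. The game is turn-based, and its transitions do not depend on the tables.

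**The gap.** Call a player *honest* if she announces true bits and objects exactly to false ones. An honest player is right in every dispute created by an objection, and a completed series leaves the assertion unchanged. So once she is right, she stays right. Moreover, every completed series then unlocks its table.

An honest max-player therefore earns $1$ against every opponent. Against an honest min-player, the max-player earns $0$ if her first announcement is false. That announcement concerns $w_{N/2}$. Hence
$$
\mathbb E\,\mathrm{Gap}(\mu,\nu)\ge1/2\qquad\text{whenever }\mu\text{ is independent of }w_{N/2}.\tag{7}
$$

**Frozen tasks rarely unlock new tables.** For a task and $1\le i<N$, let $q_i$ be the supremum over its controllers of the probability of unlocking table $i$. It depends only on the task and on $w_i$. We claim that
$$
\mathbb E\,q_i\le2N^{-5}\qquad\text{if the task is frozen and independent of }w_i.\tag{8}
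$$

Fix a deterministic policy of the frozen player. At a history just before nature draws a position for her, the policy defines a fixed vector of $M$ answers. By Hoeffding's inequality, this vector agrees with $w_i$ in more than $2M/3$ positions with probability at most $e^{-M/18}$. There are at most $(2M)^{H+1}$ histories. So, except with probability $N^{-5}$ over $w_i$, this happens at none of them.

In that case each of her announcements on table $i$ is true with conditional probability at most $2/3$, whatever the other player does. A play contains at most one series on table $i$, and unlocking requires $m$ true announcements from her. Its probability is thus at most $(2/3)^m\le N^{-5}$. Averaging over the draw of the frozen policy proves (8).

**The learner.** Let $G^{(t)}$ be the game that pays zero whenever the final dispute has $i>t$, and otherwise agrees with the true game. It depends only on $w_1,\dots,w_{t+1}$. It differs from the true game only on plays that unlock some table $i>t$.

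Put $\eta=1/(4N^2)$. Given a task, let $t$ be the largest $i$ with $q_i>\eta$, or $t=0$ if there is none. The learner always plays one controller that is $1/N$-optimal in $G^{(t)}$, chosen by a fixed rule from the task and $G^{(t)}$. The value of any controller differs between the two games by at most $2N\eta=1/(2N)$. The chosen controller is therefore $2/N$-optimal in the true game. The learner's regret on every task, frozen or not, is at most $2K/N\le1$.

**The regret.** We compare the real interaction with an *ideal* one that uses the same randomness and differs in two ways.

- For a task opened in episode $k$, the learner considers only indices $i\le2k-2$ when choosing $t$.
- Episode $k$ is played in $G^{(2k-1)}$.

By induction, the first $k$ ideal episodes depend on the tables only through $w_1,\dots,w_{2k}$. More precisely, a task opened in episode $k$ is independent of $w_i$ for $i\ge2k-1$. The pair deployed in that episode is independent of $w_i$ for $i\ge2k$.

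The two interactions can first differ in episode $k$ only in one of two ways. Either the new task has $q_i>\eta$ for some $i\ge2k-1$, or the play unlocks some table $i\ge2k$. Apply (8) to the task, and to the deployed pair viewed as a task with one controller. By Markov's inequality, these events have total probability at most
$$
N\cdot2N^{-5}\,(1/\eta+1)\le10/N^2 .
$$
Since $K\le N/4$, the interactions coincide with probability at least $1-3/N$.

Since $2K\le N/2$, every pair deployed in the ideal interaction is independent of $w_{N/2}$. Gaps in this game lie in $[0,1]$, so (7) gives
$$
\mathbb E\,\mathrm{Regret}(K)\ge K\,(1/2-3/N)\ge K/3 .
$$
This expectation includes the draw of the tables, so some fixed choice of tables satisfies the same bound. ∎
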